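\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Resolution of Topological Derivative Based Localization of Electromagnetic Inclusions of Small Volume}
\author{Claude}
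\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how accurately a topological derivative can locate an electromagnetic inclusion from boundary measurements at one frequency. The inclusion has small volume and bounded measurable contrasts of one sign. Its shape, diameter and number of components are arbitrary. An explicit filter is constructed for which the topological derivative is strictly subharmonic away from the inclusion, so that every local maximum in the search region lies within a fixed radius of it. The infimum of the radii obtained is half a wavelength for dielectric or permeable inclusions. When both contrasts are present, it is given by the first zero of a Bessel function whose order depends on the contrast, and lies between $0.5$ and $0.61$ wavelengths. These constants are optimal among all methods using the same plane wave data. Every larger radius is achieved under noise that is polynomially small in the size of the scene, whereas no method achieves a smaller radius even under almost exponentially small noise. Well separated inclusions of small diameter produce exactly one peak each.
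\end{abstract}

\section{Introduction}

Topological derivatives were introduced for shape optimization \cite{EKS,SZ} and later became a common non-iterative tool in inverse scattering. One inserts a small trial inclusion at a search point and records the first order decrease of a data misfit. The peaks of the resulting image are read as the positions of the true inclusions. A justification of this practice has to show that every peak is close to an inclusion, and to say how close.

A resolution and stability analysis for one small inclusion was given by Ammari et al.\ for the Helmholtz equation \cite{AGJK} and for elasticity \cite{TDelastic}. Maxwell's equations were treated by Wahab \cite{Wahab}. His main result \cite[Theorem 4.1]{Wahab} concerns one homogeneous inclusion of small diameter $\rho$, which is either dielectric or permeable and is illuminated by many plane waves. In the approximation of a distant boundary, the image is identified, up to $O(\rho^4)$, with a quadratic expression in the imaginary part of the dyadic Green's function $\mathbf{\Gamma}$. For balls this is a multiple of $\|\Im m\,\mathbf{\Gamma}\|^2$. A resolution of half a wavelength is then inferred from the width of the central lobe. The far field counterpart is due to Wahab et al.\ \cite{WAAZ}.

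Scatterers of finite size have been studied for scalar waves. Bellis et al.\ \cite{BBC}, Bonnet and Cakoni \cite{BC} and Bonnet \cite{Bonnet} established the sign of the image for moderate scatterers and its decay at large distances. Guzina and Pourahmadian \cite{GP} examined high frequencies. Sign, decay and lobe width do not control the position of all the peaks. The function $\|\Im m\,\mathbf{\Gamma}\|^2$ has infinitely many side lobes. For a suitable cloud of small balls, these add up to a global maximum arbitrarily many wavelengths away from every ball (Proposition \ref{ghost}).

The purpose of this article is to turn the half wavelength rule into a theorem with a sharp constant. We allow any inclusion of small volume in a bounded domain, with both contrasts present, and make no far field approximation. Let $\kappa$ be the wavenumber, let $\epsilon,\mu$ be the relative permittivity and permeability, and let $R_\alpha$ be the first positive zero of the Bessel function $J_\alpha$. The critical radius is $R_{\alpha_*}/\kappa$, where
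\begin{equation}\label{alphastar}
\alpha_*=
\begin{cases}
1/2 & \text{for dielectric or permeable inclusions},\\
\Lambda/(\Lambda+1) & \text{for both contrasts, with } 1\le\epsilon,\mu\le\Lambda,\\
(\Lambda+1)/(\Lambda+3) & \text{for both contrasts, with } \Lambda^{-1}\le\epsilon,\mu\le1.
\end{cases}
\end{equation}
The first case gives exactly half a wavelength. In the other two the radius is strictly larger, and it tends to $0.6098\ldots$ wavelengths as $\Lambda\to\infty$.

We prove three things. First, for each $\alpha\in(\alpha_*,1]$ there is a filtered misfit whose topological derivative has all its local maxima in the search region within $R_\alpha/\kappa$ of the inclusion (Theorem \ref{main}). Second, for well separated inclusions of small diameter, the number of local maxima equals the number of inclusions (Theorem \ref{count}). In the situation of \cite{Wahab} there is thus a single local maximum, at distance $O(\rho)$ from the inclusion. Third, the critical radius is a threshold for stability. In a scene of radius $L$, the topological derivative achieves any larger radius under relative noise $c(\kappa L)^{-8}$ (Theorem \ref{stable}). No method, linear or not, achieves a smaller radius from the same data under relative noise $\exp(-(\kappa L)^a)$, if $0<a<1$ and $L$ is large (Theorem \ref{optimal}).

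Several ingredients come from elsewhere. Representation formulas and polarization bounds for sets of small volume are due to Capdeboscq and Vogelius \cite{CV1,CV2}, and were carried over to Maxwell's equations by Griesmaier \cite{Griesmaier}. We prove the uniform versions that we need. The filter is built from the extremal function of Logan's problem \cite{Logan}, found in higher dimensions by Yudin \cite{Yudin} and Gorbachev \cite{Gorbachev}; see Gorbachev et al.\ \cite{GIT}. Yudin used this function to bound covering radii of lattices \cite[Remark 1.4]{GIT}, which is the closest earlier idea known to us. The view of a diffraction limit as a transition from polynomial to exponential ill-posedness is that of Moitra \cite{Moitra} and of Chen and Moitra \cite{CM}, who study the different problem of separating point sources. What we add is the maximum principle for the image, the dependence of the Bessel order on the contrast, and the matching lower bound. Contrasts of mixed sign and random backgrounds are not considered.

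Section \ref{form} states the problem and gathers the preliminary results. The misfit is introduced and differentiated in Section \ref{framework}. Section \ref{sensitivity} contains the resolution analysis, and Section \ref{noise} treats noise and optimality. Section \ref{conc} concludes. Two lemmas are proved in the appendices.

\section{Mathematical formulation}\label{form}

\subsection{Notation}

Lengths are scaled so that $\kappa=1$, and the wavelength is $2\pi$. Open balls are denoted by $B(z,r)$, and $B_r=B(0,r)$. Integrals over the unit sphere $\Sph$ use the uniform probability measure. We write $\mathbf{A}:\bB=\sum a_{ij}b_{ij}$ and, for $x\ne0$,
\[
\bP_x=xx^T/|x|^2,\qquad \bP_x^\perp=\bI-\bP_x .
\]
The dot product is bilinear, and $\widehat u(\xi)=\int u(y)e^{i\xi\cdot y}dy$. The spherical Bessel functions $j_n$ satisfy $j_0(r)+j_2(r)=3j_1(r)/r$ and, with $r=|x|$,
\begin{gather}
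\int_{\Sph}e^{i\omega\cdot x}d\omega=j_0(r),\qquad
\int_{\Sph}\bP_\omega e^{i\omega\cdot x}d\omega=\frac{j_1(r)}{r}\bP_x^\perp+\Big(j_0(r)-\frac{2j_1(r)}r\Big)\bP_x,\label{sphere}\\
\frac{j_1(sr)}{sr}=r^{-3}\int_0^rt^2j_0(st)\,dt.\label{j1}
\end{gather}
The positive zeros of $J_\alpha$ are $R_\alpha=R_{\alpha,1}<R_{\alpha,2}<\cdots$. The first zero is continuous and increasing in $\alpha$, with $R_{1/2}=\pi$ and $R_1=3.8317\ldots$ \cite[Section 10.21]{NIST}.

\subsection{Problem formulation}

Let $\Omega\subset\RR^3$ be a bounded smooth domain with outward normal $\nu$, and let $K\subset\Omega$ be compact. Fix $\Lambda>1$ and a sign $\varsigma=\pm1$. An \emph{inclusion} is a pair of real measurable functions $\epsilon,\mu$, equal to $1$ outside $K$, with values in $[1,\Lambda]$ if $\varsigma=1$ and in $[\Lambda^{-1},1]$ if $\varsigma=-1$. Put
\[
q=|\epsilon-1|+|\mu-1|,\qquad D=\operatorname{supp}q,\qquad V=\int q\,dy.
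\]
We assume $V>0$. The small parameter is $V$, which is at most $2(\Lambda-1)|D|$.

A \emph{class} of inclusions is specified by $\Lambda$, $\varsigma$ and one of three types: \emph{dielectric} ($\mu\equiv1$), \emph{permeable} ($\epsilon\equiv1$) or \emph{general} (no restriction). Set
\[
(b,m_\varsigma)=(\Lambda^{-1},\Lambda)\ \text{ if }\varsigma=1,\qquad (b,m_\varsigma)=\big(1,\tfrac{\Lambda+1}2\big)\ \text{ if }\varsigma=-1.
\]
Let $(\iota,m)=(1,m_\varsigma)$ for the general type and $(\iota,m)=(0,1)$ for the other two. Then \eqref{alphastar} reads $\alpha_*=m/(m+1)$.

For $\theta\in\Sph$ and a real unit vector $p\perp\theta$, consider the plane wave $\bu_{\theta,p}=(\bE_0,\bH_0)=(p,\theta\times p)e^{i\theta\cdot x}$. The total field $\bu=(\bE,\bH)\in H(\mathbf{curl},\Omega)^2$ solves
\begin{equation}\label{maxwell}
\nabla\times\bE=i\mu\bH,\quad \nabla\times\bH=-i\epsilon\bE\quad\text{in }\Omega,\qquad \nu\times\bE=\nu\times\bE_0\quad\text{on }\partial\Omega .
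\end{equation}
This is the boundary value problem of \cite{Wahab}, written as a first order system. We always assume that the frequency is not an eigenfrequency of the empty cavity $\Omega$. The background problem is then well posed \cite[Chapter 4]{Monk}.

\subsubsection*{Inverse problem}
\textit{From the traces $\nu\times\bH$ on $\partial\Omega$, construct a topological derivative whose peaks are all within a distance $R$ of $D$, for every inclusion of the class with small $V$. Find the best possible $R$.}

\medskip\noindent\textbf{Nota Bene.}\quad Unless stated otherwise, positive constants $c,C$ depend only on the class and on the order $\alpha$ chosen below. Constants $C'$, the terms $O(\cdot)$ and the thresholds for $V$ may also depend on $\Omega$, $K$ and the search region. They are uniform over the inclusions of the class.

\subsection{Volume potentials}

Let $g(x)=e^{i|x|}/(4\pi|x|)$ and $g_0(x)=1/(4\pi|x|)$. The orthogonal projection of $L^2(\RR^3)^3$ onto gradients has symbol $\bP_\xi$ and is given by
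\begin{equation}\label{Pi}
\Pi\bF=-\nabla\operatorname{div}(g_0*\bF)=\tfrac13\bF-\mathrm{p.v.}\,(\nabla\nabla^Tg_0)*\bF .
\end{equation}
It acts componentwise on pairs of vector fields. For $\bF=(\bF_1,\bF_2)\in L^2(K)^6$, let $\mathcal G\bF=(\mathbf e,\mathbf h)$ solve
\[
\nabla\times\mathbf e-i\mathbf h=i\bF_2,\quad \nabla\times\mathbf h+i\mathbf e=-i\bF_1\quad\text{in }\Omega,\qquad \nu\times\mathbf e=0\quad\text{on }\partial\Omega.
\]

\begin{lem}\label{green}
For almost every $x\in K$,
\[
|(\mathcal G+\Pi)\bF(x)|\le C'\int_K|x-y|^{-2}|\bF(y)|\,dy .
\]
The operator on $L^2$ with kernel $q(x)^{1/2}|x-y|^{-2}q(y)^{1/2}$ has norm at most $CV^{1/3}$.
\end{lem}

\begin{proof}
The differential equations are solved in $\RR^3$ by
\[
\mathbf e^0=(1+\nabla\operatorname{div})g*\bF_1+i\nabla\times g*\bF_2,\qquad
\mathbf h^0=(1+\nabla\operatorname{div})g*\bF_2-i\nabla\times g*\bF_1 .
\]
On bounded sets, $g$, $\nabla g$ and $\nabla\nabla^T(g-g_0)$ are $O(|x|^{-2})$. Hence $(\mathbf e^0,\mathbf h^0)+\Pi\bF$ obeys the stated bound. The difference $\mathcal G\bF-(\mathbf e^0,\mathbf h^0)$ solves the source-free background problem, with a boundary datum whose $C^2$ norm is at most $C'\|\bF\|_{L^1}$. By well-posedness and interior estimates for the Helmholtz equation, it is bounded on $K$ by $C'\|\bF\|_{L^1}$. This proves the first claim.

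Splitting the integral at $|x-y|=V^{1/3}$ gives $\int q(y)|x-y|^{-2}dy\le CV^{1/3}$. The second claim follows from Schur's test with test function $q^{1/2}$.
\end{proof}

\subsection{Polarization tensors}

For $\gamma\in\{\epsilon,\mu\}$, define on $L^2(D)^3$
\[
\sigma_\gamma=|\gamma-1|^{1/2},\qquad \cA_\gamma=(1+\varsigma\sigma_\gamma\Pi\sigma_\gamma)^{-1}.
\]
The operator $\cA_\gamma$ is real and self-adjoint, and $0\le\Pi\le1$ gives $b\le\cA_\gamma\le\Lambda b$. Let $\bM^\gamma(y)$ be the symmetric part of the matrix with columns $\sigma_\gamma\cA_\gamma[\sigma_\gamma e_j](y)$, where $(e_j)$ is the standard basis. Then $\|\bM^\gamma\|_{L^1}\le CV$. We put $\bM=\bM^\epsilon+\bM^\mu$. The next lemma is a uniform version of the bounds in \cite{CV1,CV2}.

\begin{lem}\label{PT}
For Lipschitz vector fields $\varphi,\psi$ on $D$,
\begin{equation}\label{PT1}
\int\sigma_\gamma\psi\cdot\cA_\gamma[\sigma_\gamma\varphi]=\int\psi\cdot\bM^\gamma\varphi+O(V^{4/3}).
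\end{equation}
If $\varphi$ is real, then
\begin{gather}
b\int q|\varphi|^2-O(V^{4/3})\le\int\varphi\cdot\bM\varphi\le\Lambda b\int q|\varphi|^2+O(V^{4/3}),\label{PT2}\\
-O(V^{4/3})\le\int\bM:(|\varphi|^2\bI-\varphi\varphi^T)\le2m_\varsigma b\int q|\varphi|^2+O(V^{4/3}).\label{PT3}
\end{gather}
The errors are uniform when the suprema and Lipschitz constants of $\varphi,\psi$ are bounded.
\end{lem}

\begin{proof}
Drop the index $\gamma$. By \eqref{Pi}, the commutator of $\sigma\Pi\sigma$ with a component $\varphi_j$ has a kernel bounded by $C\operatorname{Lip}(\varphi)\sigma(x)|x-y|^{-2}\sigma(y)$. Lemma \ref{green} shows that
\[
[\cA,\varphi_j]=-\varsigma\cA[\sigma\Pi\sigma,\varphi_j]\cA
\]
has norm $O(V^{1/3})$. Therefore $\cA[\sigma\varphi]=\sum_j\varphi_j\cA[\sigma e_j]+O(V^{5/6})$ in $L^2$. This gives \eqref{PT1} with the unsymmetrized matrix. The left side of \eqref{PT1} is symmetric in $\varphi,\psi$, so we may symmetrize. Then \eqref{PT2} follows from the bounds on $\cA$.

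We have $|\varphi|^2\bI-\varphi\varphi^T=\sum_j(\varphi\times e_j)(\varphi\times e_j)^T$. Thus \eqref{PT2} gives the lower bound in \eqref{PT3}, and also the upper bound when $\varsigma=1$.

Let $\varsigma=-1$. Then $\sigma^2\le1-\Lambda^{-1}$. Since $(1-x)^{-1}\le1+\Lambda x$ on $[0,1-\Lambda^{-1}]$, we have $\cA\le1+\Lambda\sigma\Pi\sigma$. Moreover $\sum_j\|\Pi(ue_j)\|_{L^2}^2=\|u\|_{L^2}^2$ for scalar $u$. Applying \eqref{PT1} to the nine fields $\varphi_ie_j$ gives
\[
\int|\varphi|^2\tr\bM\le\sum_\gamma\int(3\sigma_\gamma^2+\Lambda\sigma_\gamma^4)|\varphi|^2+O(V^{4/3})\le(\Lambda+2)\int q|\varphi|^2+O(V^{4/3}).
\]
Subtracting the lower bound in \eqref{PT2} completes the proof.
\end{proof}

For an ellipsoid $E$ and a constant vector $p$, it is classical that $\Pi[1_Ep]=\mathbf L_Ep$ in $E$. The symmetric depolarization matrix $\mathbf L_E$ is invariant under dilations. It equals $\bI/3$ for a ball, and it tends to $\bP_n$ as an oblate spheroid with axis $n$ becomes flat \cite[Section 5.3]{BH}.

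\begin{lem}\label{ellipsoids}
Fix finitely many ellipsoids $E_k$ centered at $0$ and distinct interior points $y_k$ of $K$. Let $\gamma$ equal a constant $\gamma_1$ on $D=\bigcup_k(y_k+\rho\overline{E_k})$. As $\rho\to0$, uniformly for $|\xi|\le2$,
\[
\widehat{\bM^\gamma}(\xi)=\rho^3\sum_k|\gamma_1-1|\,|E_k|\,\big(\bI+(\gamma_1-1)\mathbf L_{E_k}\big)^{-1}e^{i\xi\cdot y_k}+O(\rho^4),
\]
with a constant depending on the configuration.
\end{lem}

\begin{proof}
The blocks of $\sigma_\gamma\Pi\sigma_\gamma$ that couple different ellipsoids have bounded kernels, hence norm $O(\rho^3)$. The $k$th diagonal block of $\cA_\gamma^{-1}$ acts on constant fields as $\bI+(\gamma_1-1)\mathbf L_{E_k}$. Finally, $e^{i\xi\cdot y}=e^{i\xi\cdot y_k}+O(\rho)$ on the $k$th ellipsoid.
\end{proof}

\subsection{Band-limited functions}

\begin{lem}[See \cite{FO,GR} and {\cite[Lemma 2.1]{GIT}}]\label{quad}
Let $\alpha\ge1/2$ and $\tau>0$. If $u$ is even, entire of exponential type at most $2\tau$, and integrable on $(0,\infty)$ against $r^{2\alpha+1}dr$, then
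\[
\int_0^\infty u(r)r^{2\alpha+1}dr=\sum_{k\ge1}w_k\,u(R_{\alpha,k}/\tau),\qquad
w_k=\frac{2R_{\alpha,k}^{2\alpha}}{\tau^{2\alpha+2}J_\alpha'(R_{\alpha,k})^2}.
\]
The weights are positive and of polynomial growth in $k$.
\end{lem}

Let $1/2<\alpha\le1$ and $\cJ(r)=\Gamma(\alpha+1)(2/r)^\alpha J_\alpha(r)$. Put $u_\alpha(t)=\cJ(R_\alpha t)$ for $0\le t\le1$ and $u_\alpha(t)=0$ for $t>1$. Define
\begin{gather}
F(\tau)=\int_0^\pi u_\alpha\big(\sqrt{1+\tau^2-2\tau\cos\vartheta}\,\big)\sin^{2\alpha}\vartheta\,d\vartheta,\nonumber\\
\varpi(s)=s^2\int_s^2F(\tau)(\tau^2-s^2)^{\alpha-3/2}\,\frac{d\tau}\tau,\qquad
\phi(r)=\int_0^2\varpi(s)j_0(sr)\,ds.\label{phi}
\end{gather}
The function $\phi$ will be the radial profile of the focal spot. The following lemma is proved in Appendix \ref{appA}.

\begin{lem}\label{profile}
We have $0\le\varpi(s)\le Cs(2-s)^2$ on $(0,2)$ and $\varpi(s)\ge cs^2$ on $(0,1]$. For some $c_\alpha>0$,
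\begin{equation}\label{ode}
\phi''+\frac{2\alpha+1}r\phi'=-f,\qquad f(r)=c_\alpha\frac{\cJ(r)^2}{1-r^2/R_\alpha^2}.
\end{equation}
Moreover, with $\beta(r)=-\phi'(r)/r$,
\begin{equation}\label{beta}
\beta(r)\ge c(1+r)^{-5},\qquad 0<\phi(r)\le C(1+r)^{-2}.
\end{equation}
\end{lem}

The function $f$ is the extremizer of Logan's problem. Note that $f\le0$ on $[R_\alpha,\infty)$.

\section{Topological derivative based imaging framework}\label{framework}

Fix a class and an order $\alpha\in(\alpha_*,1]$. The filter acts in two steps. The first step tests the measurements against plane waves:
\begin{equation}\label{data}
A(\theta',p';\theta,p)=i\int_{\partial\Omega}\big(\nu\times(\bH-\bH_0)\big)\cdot p'\,e^{-i\theta'\cdot x}\,dS(x).
\end{equation}
Here $\bH$ corresponds to the incident wave $\bu_{\theta,p}$, and $p'$ is a real unit vector orthogonal to $\theta'\in\Sph$. We call $A$ the \emph{plane wave data} and write $\|A\|$ for the supremum of $|A|$. These data are the analogue, in a bounded domain, of the scattering amplitude.

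The second step weights the data by scattering angle and polarization. For $\theta\ne\pm\theta'$, put
\[
\xi=\theta-\theta',\quad s=|\xi|,\quad t=1-\frac{s^2}4,\qquad
n_1=\frac{\theta+\theta'}{|\theta+\theta'|},\quad n_3=\frac\xi s,\quad n_2=n_3\times n_1,
\]
and
\[
A_1=A(\theta',n_2;\theta,n_2),\qquad A_2=A(\theta',\theta'\times n_2;\theta,\theta\times n_2).
\]
By Lemma \ref{profile}, the function $W=2\varpi(s)/(st^2)$ is bounded and nonnegative. Define
\begin{equation}\label{weights}
(W_1,W_2)=
\begin{cases}
(1,1)\,W & \text{for the general type},\\
(1+t,1)\,W/2 & \text{for the dielectric type},\\
(1,1+t)\,W/2 & \text{for the permeable type}.
\end{cases}
\end{equation}

The trial inclusion at $z\in\Omega$ is the ball $B(z,\delta)$ with $\epsilon=\mu=\gamma_2$, where $\gamma_2>0$ and $\varsigma(\gamma_2-1)>0$. Let $A^{z,\delta}$ be its plane wave data, with $A^{z,0}=0$. The misfit is
\[
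\mathcal H(z,\delta)=\frac12\iint_{\Sph\times\Sph}\sum_{l=1}^2W_l\,|A_l-A_l^{z,\delta}|^2\,d\theta\,d\theta'.
\]

\begin{defn}[Topological derivative]
With the sign convention of \cite{Wahab}, we set
\[
\partial_T\mathcal H(z)=-\lim_{\delta\to0}\delta^{-3}\big(\mathcal H(z,\delta)-\mathcal H(z,0)\big).
\]
\end{defn}

To evaluate it we use the following expansion, which should be compared with \cite{Griesmaier}.

\begin{thm}\label{asymp}
For small $V$, problem \eqref{maxwell} has a unique solution, $bV/2\le\|A\|\le2\Lambda V$, and
\begin{equation}\label{AE}
A(\theta',p';\theta,p)=\varsigma\Big[p'\cdot\widehat{\bM^\epsilon}(\xi)p+(\theta'\times p')\cdot\widehat{\bM^\mu}(\xi)(\theta\times p)\Big]+O(V^{4/3})
\end{equation}
uniformly in all arguments, where $\xi=\theta-\theta'$.
\end{thm}

\begin{proof}
Let $\Sigma=\operatorname{diag}(\sigma_\epsilon\bI,\sigma_\mu\bI)$. Problem \eqref{maxwell} is equivalent to $\bu=\bu_{\theta,p}+\varsigma\mathcal G\Sigma^2\bu$, hence to
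\[
(1-\varsigma\Sigma\mathcal G\Sigma)\mathbf w=\Sigma\bu_{\theta,p},\qquad \mathbf w=\Sigma\bu .
\]
By Lemma \ref{green}, this operator differs from $1+\varsigma\Sigma\Pi\Sigma$ by $O(V^{1/3})$ in norm. For small $V$ it has an inverse $\cA=\operatorname{diag}(\cA_\epsilon,\cA_\mu)+O(V^{1/3})$.

Write $(\mathbf e,\mathbf h)=\bu-\bu_{\theta,p}$ and $(\bE',\bH')=\overline{\bu_{\theta',p'}}$. Green's formula gives
\begin{align*}
\int_{\partial\Omega}(\nu\times\mathbf h)\cdot\bE'&=i\int_\Omega\big[\mathbf h\cdot\bH'-\mathbf e\cdot\bE'-(\epsilon-1)\bE\cdot\bE'\big],\\
0=\int_{\partial\Omega}(\nu\times\mathbf e)\cdot\bH'&=i\int_\Omega\big[\mathbf h\cdot\bH'-\mathbf e\cdot\bE'+(\mu-1)\bH\cdot\bH'\big].
\end{align*}
Subtracting, we obtain
\begin{equation}\label{factor}
A(\theta',p';\theta,p)=\varsigma\int\Sigma\overline{\bu_{\theta',p'}}\cdot\cA[\Sigma\bu_{\theta,p}].
\end{equation}
Since $\|\Sigma\bu_{\theta,p}\|_{L^2}^2=V$, the upper bound on $\|A\|$ follows, and the choice $(\theta',p')=(\theta,p)$ gives the lower bound. Finally, \eqref{PT1} gives \eqref{AE}.
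\end{proof}

\begin{thm}\label{TD}
For $z\in\Omega$ we have $\partial_T\mathcal H(z)=4\pi\frac{|\gamma_2-1|}{\gamma_2+2}\,\cI(z)$, where
\begin{equation}\label{I}
\cI(z)=\varsigma\,\Re e\iint_{\Sph\times\Sph}2t\,(W_1A_1+W_2A_2)\,e^{-i\xi\cdot z}\,d\theta\,d\theta'.
\end{equation}
\end{thm}

\begin{proof}
We have $\theta=\sqrt t\,n_1+\sqrt{1-t}\,n_3$ and $\theta'=\sqrt t\,n_1-\sqrt{1-t}\,n_3$. Let
\[
\bB_1=n_2n_2^T,\qquad \bB_2=t\,n_3n_3^T-(1-t)\,n_1n_1^T .
\]
The matrix $\bB_2$ is the symmetric part of $(\theta'\times n_2)(\theta\times n_2)^T$. Thus \eqref{AE} becomes, up to $O(V^{4/3})$,
\begin{equation}\label{A12}
\varsigma A_1=\widehat{\bM^\epsilon}:\bB_1+\widehat{\bM^\mu}:\bB_2,\qquad
\varsigma A_2=\widehat{\bM^\epsilon}:\bB_2+\widehat{\bM^\mu}:\bB_1 .
\end{equation}
Apply this to the trial ball, with $K$ a small closed ball about $z$ and a contrast bound suited to $\gamma_2$. Lemma \ref{ellipsoids} and $\tr(\bB_1+\bB_2)=2t$ give
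\[
A_l^{z,\delta}=4\pi\delta^3\,\frac{\gamma_2-1}{\gamma_2+2}\,2t\,e^{i\xi\cdot z}+O(\delta^4),\qquad l=1,2 .
\]
Expanding the square in $\mathcal H$ proves the claim.
\end{proof}

Formula \eqref{I} defines a smooth function on all of $\RR^3$, which we call the image.

\section{Sensitivity and resolution analysis}\label{sensitivity}

We first express the image as a convolution and then locate its peaks.

\subsection{The point spread function}

Let $\Phi(r)=r^{-3}\int_0^r\tau^2\phi(\tau)\,d\tau$. By \eqref{sphere}, \eqref{j1} and \eqref{phi}, with $r=|x|$,
\begin{equation}\label{N}
\bN(x):=\int_0^2\varpi(s)\int_{\Sph}(\bI+\iota\bP_\omega)e^{is\omega\cdot x}d\omega\,ds
=\phi\,\bI+\iota\big(\Phi\,\bI+(\phi-3\Phi)\bP_x\big).
\end{equation}
This matrix is real and even, and $|\bN(x)|\le C(1+r)^{-2}$ by \eqref{beta}. Being band-limited, $\bN$ equals its convolution with a fixed Schwartz function. Its derivatives of order at most three therefore obey the same bound.

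\begin{thm}\label{psf}
For small $V$,
\[
\|\cI-\cI_0\|_{C^2(\RR^3)}\le C'V^{4/3},\qquad\text{where}\quad \cI_0(z)=\int\bM(y):\bN(z-y)\,dy .
\]
\end{thm}

\begin{proof}
Insert \eqref{A12} in \eqref{I}. The weights are bounded and $|\xi|\le2$, so the remainder is $O(V^{4/3})$ in $C^2(\RR^3)$.

Under $d\theta\,d\theta'$, the length $s$ has density $s/2$ on $(0,2)$, and $n_3$ is independent of $s$ and uniform on $\Sph$. Given $\xi$, the vector $n_1$ is uniform on the unit circle orthogonal to $\xi$. Averaging over this circle replaces $\bB_1$ by $\frac12\bP_\xi^\perp$ and $\bB_2$ by $t\bP_\xi-\frac{1-t}2\bP_\xi^\perp$.

For the general type, the coefficients of $\widehat{\bM^\epsilon}$ and $\widehat{\bM^\mu}$ both become
\[
2tW\big(\tfrac t2\bP^\perp_\xi+t\bP_\xi\big)=t^2W(\bI+\bP_\xi).
\]
For the other types only one tensor is present, and its coefficient becomes
\[
tW\big(\tfrac{1+t}2\bP_\xi^\perp+t\bP_\xi-\tfrac{1-t}2\bP_\xi^\perp\big)=t^2W\,\bI .
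\]
Since $t^2Ws/2=\varpi(s)$, the leading term is $\cI_0$.
\end{proof}

For an inclusion of diameter $\rho$ the error is $O(\rho^4)$, as in \cite[Theorem 4.1]{Wahab}. Here the boundary need not be distant.

\subsection{Imaging of arbitrary inclusions}

\begin{thm}[Maximum principle]\label{main}
Let $\alpha_*<\alpha\le1$ and let $U\subset\RR^3$ be bounded and open. There is $V_0>0$ such that every inclusion of the class with $V\le V_0$ satisfies
\begin{equation}\label{subh}
\Delta\cI(z)\ge c\int\frac{q(y)}{|z-y|^5}\,dy>0\qquad\text{for all }z\in U\text{ with }\dist(z,D)\ge R_\alpha .
\end{equation}
Consequently, every local maximizer of $\cI$ in $U$ is at distance less than $R_\alpha$ from $D$.
\end{thm}

\begin{proof}
The integral in \eqref{N} gives $\Delta\bN=(\Delta\phi)\bI+\iota\nabla\nabla^T\phi$, where $\phi$ is regarded as a radial function on $\RR^3$. We have $\nabla\nabla^T\phi=\phi''\bP_x-\beta\bP_x^\perp$, and $\phi''=-f+(2\alpha+1)\beta$ by \eqref{ode}. Hence
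\begin{equation}\label{lapN}
\Delta\bN=
\begin{cases}
\big(-f+(2\alpha-1)\beta\big)\bI, & \iota=0,\\
(-2f+4\alpha\beta)\bP_x+\big(-f-2(1-\alpha)\beta\big)\bP_x^\perp, & \iota=1.
\end{cases}
\end{equation}
Let $z$ be as in \eqref{subh}. For $y\in D$, the point $x=z-y$ lies in a fixed compact annulus $R_\alpha\le|x|\le C'$, on which $f\le0$ and $\beta>0$. If $\zeta$ is a fixed smooth function that is positive on this annulus, then the fields $y\mapsto\zeta(x)^{1/2}e_j$ and $y\mapsto\zeta(x)^{1/2}x/|x|$ are bounded and Lipschitz on $D$, uniformly in $z$ and $D$. We apply Lemma \ref{PT} to such fields.

Suppose that $\iota=0$. Since $\alpha>1/2$, we may take $\zeta=-f+(2\alpha-1)\beta$. Then \eqref{PT2} gives
\[
\Delta\cI_0(z)\ge3b(2\alpha-1)\int q(y)\beta(|z-y|)\,dy-C'V^{4/3}.
\]

Suppose that $\iota=1$. The condition $\alpha>\alpha_*$ says that $d:=\alpha-m(1-\alpha)$ is positive. Write $\Delta\bN=\zeta_1\bP_x+\zeta_2\bP_x^\perp-\zeta_3\bP_x^\perp$, where
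\[
\zeta_1=-2f+4\alpha\beta,\qquad \zeta_2=-f+\frac dm\beta,\qquad \zeta_3=\Big(2-2\alpha+\frac dm\Big)\beta .
\]
All three functions are positive on the annulus. Use the lower bound in \eqref{PT2} for $\zeta_1$, the lower bound in \eqref{PT3} for $\zeta_2$, and the upper bound in \eqref{PT3} for $\zeta_3$. Since $\zeta_1-2m\zeta_3\ge2d\beta$, we obtain
\[
\Delta\cI_0(z)\ge2bd\int q(y)\beta(|z-y|)\,dy-C'V^{4/3}.
\]

In both cases, Theorem \ref{psf} and \eqref{beta} give $\Delta\cI(z)\ge c\int q(y)|z-y|^{-5}dy-C'V^{4/3}$. The integral is at least $V/C'$, so the error is absorbed for small $V$. The last assertion follows because $\Delta\cI\le0$ at a local maximizer.
\end{proof}

It follows that thresholding creates no false spots: a component of $\{\cI>\tau\}$ with compact closure in $U$ contains a local maximizer, and so comes within $R_\alpha$ of $D$. The general weights with $\alpha=1$ do not depend on $\Lambda$. They give the radius $0.61$ wavelengths for all three types and all contrasts.

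\subsection{Imaging of diametrically small inclusions}

Suppose that $D\subset\bigcup_{k=1}^NB(z_k,\rho)$ with distinct points $z_k\in K$. Put
\[
V_k=\int_{B(z_k,\rho)}q\,dy,\qquad \Xi_k=\sum_{l\ne k}\frac{V_l}{V_k\,|z_k-z_l|^2},
\]
and assume that each $V_k$ is positive. For a single inclusion, $\Xi_1=0$.

\begin{thm}\label{count}
Let $\alpha_*<\alpha\le1$ and let $U$ be a bounded open set containing $K+B_5$. There are $c_0>0$, depending only on the class and $\alpha$, and $\rho_0>0$, depending also on $\Omega,K,U$, with the following property. If $\max_k\Xi_k\le c_0$ and $\rho\le\rho_0$, then $\cI$ has exactly $N$ local maximizers in $U$. They can be labeled $z_1^*,\dots,z_N^*$ so that
\[
|z_k^*-z_k|\le C\,\Xi_k+C'\rho .
\]
\end{thm}

\begin{proof}
Let $\bT$ be a real positive semidefinite matrix of trace one, and put $v=\bT:\bN$. We first show that any $u$ with $\|u-v\|_{C^2(B_5)}\le\varepsilon$ has exactly one local maximizer in $B_5$, at distance at most $C\varepsilon$ from $0$. Here $\varepsilon$ is small, independently of $\bT$.

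By \eqref{N}, $\nabla v(0)=0$ and $\nabla\nabla^Tv(0)\le-\frac13\int_0^2s^2\varpi(s)ds\;\bI$. The third derivatives of $v$ are bounded. For small $\varepsilon$ we therefore have $\nabla\nabla^Tu\le-c\bI$ on a fixed ball $\overline B_{r_0}$, and $x\cdot\nabla u\le\varepsilon|x|-c|x|^2$ there. So $u$ has exactly one local maximizer in this ball, and it lies within $\varepsilon/c$ of $0$.

To exclude the others, let $\Delta_S$ be the Laplacian in the angular variables and put
\[
\mathcal L=\Delta_S-2r\partial_r=r^2\,\bP_x^\perp:\nabla\nabla^T-4r\partial_r .
\]
At a local maximizer $x\neq0$ we have $\mathcal Lu\le0$. On the other hand, $\Delta_S\bP_x=2\bI-6\bP_x$ and $r\Phi'=\phi-3\Phi$, so \eqref{N} yields
\[
\Delta_S\bN=2\iota(\phi-3\Phi)(\bI-3\bP_x),\qquad
r\partial_r\bN=r\phi'(\bI+\iota\bP_x)+\iota(\phi-3\Phi)(\bI-3\bP_x).
\]
Thus $\mathcal L\bN=2r^2\beta(\bI+\iota\bP_x)$ and $\mathcal Lv\ge2r^2\beta$. For small $\varepsilon$ we get $\mathcal Lu>0$ on $r_0\le|x|<5$, which proves the assertion.

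Now take $c_0\le1/400$ and $\rho_0\le1$. For $k\ne l$, one of $V_k/V_l$ and $V_l/V_k$ is at least one, so $|z_k-z_l|\ge20$. Hence $N\le C'$ and $V\le C'\rho^3$. The bound on $\Xi_k$ also gives $V\le C'V_k$. Let $\bM_k=\int_{B(z_k,\rho)}\bM$. For constant $p$, the field $p\,1_{B(z_k,\rho)}$ is Lipschitz on $D$. By \eqref{PT2}, for small $\rho$,
\[
\tfrac b2V_k\,\bI\le\bM_k\le2\Lambda bV_k\,\bI .
\]
Theorem \ref{psf} gives $\cI=\sum_l\bM_l:\bN(\cdot-z_l)+O(\rho V)$ in $C^2(\RR^3)$. By the decay of $\bN$ and its derivatives, the first part of the proof applies with
\[
u=\frac{\cI(z_k+\cdot)}{\tr\bM_k},\qquad \bT=\frac{\bM_k}{\tr\bM_k},\qquad \varepsilon=C\,\Xi_k+C'\rho ,
\]
once $c_0$ and $\rho_0$ are small. Each ball $B(z_k,5)$ therefore contains exactly one local maximizer. The remaining points of $U$ are at distance at least $4>R_\alpha$ from $D$, and Theorem \ref{main} excludes them.
\end{proof}

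\subsection{Imaging without the angular weights}

For a cloud of small balls, superposing the leading terms in \cite[Corollary 4.2]{Wahab} gives a function
\begin{equation}\label{old}
z\mapsto\sum_la_l\,\|\Im m\,\mathbf{\Gamma}(z,y_l)\|^2,\qquad a_l>0,
\end{equation}
where $\mathbf{\Gamma}(z,y)=-(\bI+\nabla\nabla^T)g(z-y)$ and the norm is the Frobenius norm. No analogue of Theorem \ref{main} holds for such functions.

\begin{prop}\label{ghost}
For every $R>0$ there is a finite sum \eqref{old} whose global maximizers are at distance greater than $R$ from every $y_l$.
\end{prop}

\begin{proof}
We may take $R$ large. With $r=|x|$,
\[
k(x):=16\pi^2\|\Im m\,\mathbf{\Gamma}(x,0)\|^2=\frac{1-\cos2r}{r^2}+O\big((1+r)^{-3}\big).
\]
Let $\varrho(y)=1-\cos2|y|$ for $2R<|y|<8R$, and $\varrho=0$ elsewhere. Uniformly in $x$,
\[
\frac{(k*\varrho)(Rx)}R=\int_{2<|y|<8}\frac{(1-\cos2R|y|)(1-\cos2R|y-x|)}{|y-x|^2}\,dy+O\Big(\frac{\log R}R\Big).
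\]
At $x=0$ this tends to $36\pi$ as $R\to\infty$.

Let $|x|\ge1$. The non-oscillating term is at most $\int_{B_8}|y|^{-2}dy=32\pi$. The other terms have phases $|y|$, $|y-x|$ and $|y|\pm|y-x|$, which have no critical points off the line $\RR x$. They tend to zero uniformly for bounded $x$, as one sees by cutting off thin neighborhoods of this line and of the boundary of the annulus and integrating by parts. For large $x$ the whole integral is small.

Hence $\sup_{|z|\ge R}(k*\varrho)(z)<(k*\varrho)(0)$ for large $R$. Since $k$ is Lipschitz, the inequality persists when the convolution is replaced by a fine Riemann sum with nodes in $|y|>2R$.
\end{proof}

\section{Stability with respect to measurement noise}\label{noise}

We say that a Borel function $\widetilde A$ is a \emph{measurement of noise level $\eta$} for an inclusion with plane wave data $A$ if
\[
\|\widetilde A-A\|\le\eta\|A\| .
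\]
Let $\widetilde\cI$ be the image \eqref{I} computed from $\widetilde A$.

\subsection{Stability above the critical radius}

\begin{thm}\label{stable}
Let $\alpha_*<\alpha\le1$. There is $\eta_0>0$, depending only on the class and $\alpha$, with the following property. Let $L\ge1$, $K\subset\overline B_L$ and $\eta\le\eta_0L^{-8}$. For all inclusions of the class with small $V$ and all measurements of noise level $\eta$, the function $\widetilde\cI$ attains its supremum over $\RR^3$. Every global maximizer, and every local maximizer in $B_{2L}$, is at distance less than $R_\alpha$ from $D$.
\end{thm}

\begin{proof}
Since the weights are bounded and $\|A\|\le2\Lambda V$,
\begin{equation}\label{pert}
\|\widetilde\cI-\cI\|_{C^2(\RR^3)}\le C\eta V .
\end{equation}
Choose a radial Schwartz probability density $\psi$ such that $\widehat\psi$ is nonnegative and supported in $\overline B_1$. For instance, $\widehat\psi$ can be the normalized self-convolution of a nonnegative radial bump. Let $\psi_L=L^{-3}\psi(\cdot/L)$. For $|y|\le L$ and $s\le1/L$ we have $\cos(s\omega\cdot y)\ge1/2$. By Lemma \ref{profile},
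\[
(\bN*\psi_L)(y)=\int_0^2\varpi(s)\int_{\Sph}\widehat\psi(Ls\omega)(\bI+\iota\bP_\omega)\cos(s\omega\cdot y)\,d\omega\,ds\ge cL^{-3}\bI .
\]
Apply \eqref{PT2} to the columns of the smooth positive square root of this matrix. For small $V$ we get
\[
\sup\cI_0\ge\int\cI_0\,\psi_L\ge4c_1VL^{-3},
\]
where $c_1$ depends only on the class and $\alpha$. By the decay of $\bN$, there is $C_1\ge2$, with the same dependence, such that $|\cI_0(z)|\le c_1VL^{-3}$ outside $U=B_{C_1L^{3/2}}$.

By \eqref{pert} and Theorem \ref{psf}, $|\widetilde\cI-\cI_0|\le c_1VL^{-3}$ when $\eta_0$ and $V$ are small. So the supremum of $\widetilde\cI$ is attained, and only in $U$. If $z\in U$ and $\dist(z,D)\ge R_\alpha$, then Theorem \ref{main} and \eqref{pert} give
\[
\Delta\widetilde\cI(z)\ge cVL^{-15/2}-C\eta V>0
\]
for small $\eta_0$. Such a point is not a local maximizer.
\end{proof}

By \eqref{factor}, $A$ is Lipschitz in its arguments with constant $CLV$. Replacing $A$ by its values on a fine finite net therefore produces a measurement covered by Theorem \ref{stable}. Thus finitely many incident waves suffice, and their number depends only on $L$, $\alpha$ and the class.

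\subsection{Instability below the critical radius}

\begin{thm}[Optimality]\label{optimal}
Fix a class, $0<R<R_{\alpha_*}$ and $0<a<1$. There is $L_0$ such that the following holds whenever $L\ge L_0$, $K=\overline B_L\subset\Omega$ and $V_0>0$. There are finitely many inclusions of the class, with supports $D_1,\dots,D_n$ and with $V\le V_0$, and one function $\widetilde A$, such that
\begin{enumerate}
\item $\widetilde A$ is a measurement of noise level $\exp(-L^a)$ for each of these inclusions;
\item $\max_i\dist(z,D_i)>R$ for every $z\in\RR^3$.
\end{enumerate}
Hence no map from measurements to points can always return a point within distance $R$ of the inclusion. The inclusions can be taken to be finite unions of small homogeneous ellipsoids.
\end{thm}

For a finite measure $\bT$ with values in the real symmetric matrices, let $A[\bT]$ be the leading term of \eqref{AE} with $(\bM^\epsilon,\bM^\mu)$ replaced by $(\bT,0)$, $(0,\bT)$ or $(\bT,\bT)$, according as the type is dielectric, permeable or general. Write $\bT\sim\bT'$ if $A[\bT]=A[\bT']$. This relation is compatible with linear combinations and translations.

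The next lemma says that a hole of any subcritical radius can be opened at any point of a fixed cloud without changing these data. It is proved in Appendix \ref{appB}.

\begin{lem}\label{hole}
Let $0<R<R_{\alpha_*}$ and $0<a<1$. There are $\ell,C_0>0$, depending only on $R$, $a$ and the class, with the following property. For every $z\in\RR^3$ there are nonnegative measures $\pi_z,\pi_z'$, vanishing on $B(z,R)$, such that
\[
e^{-\ell|y|^a}\bI\,dy\ \sim\ \bT_z:=\bI\,\pi_z+(\bP_{y-z}+m\bP_{y-z}^\perp)\,\pi'_z,
\qquad \int e^{\ell|y|^a/2}\,d(\pi_z+\pi_z')\le C_0 .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{optimal}]
Choose $R<R'<R''<R_{\alpha_*}$ and $a<a'<1$. Apply Lemma \ref{hole} with $R''$ and $a'$. The function $A^0=A[\bT_z]$ is independent of $z$ and $L$. It is nonzero, as its value at $(\theta',p')=(\theta,p)$ shows.

Let $\eta=\exp(-L^a)$. Restricting $\bT_z$ to $B_L$ changes $A[\bT_z]$ by at most $CC_0\exp(-\ell L^{a'}/2)$. For $L\ge L_0$ this is less than $\eta\|A^0\|/8$, for all $z$.

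Fix $z$. Using Riemann sums, we replace the restricted measure by finitely many point masses in $B_L\setminus B(z,R'')$, with an arbitrarily small change of the data. Each coefficient is a positive multiple of $\bI$ or of some $\bP_\omega+m\bP_\omega^\perp$.

These coefficients are approximated by the tensors in Lemma \ref{ellipsoids} with $\gamma_1=\Lambda^\varsigma$. Balls give all positive multiples of $\bI$, which suffices when $m=1$. Flat spheroids with axis $n$ give, in the limit, all positive multiples of $\bI+(\gamma_1^{-1}-1)\bP_n$. If $\varsigma=1$, the choice $n=\omega$ gives $\Lambda^{-1}(\bP_\omega+m_\varsigma\bP_\omega^\perp)$. If $\varsigma=-1$, the sum over two orthonormal axes perpendicular to $\omega$ is $2(\bP_\omega+m_\varsigma\bP_\omega^\perp)$.

After a small displacement, the centers $y_k$ of the ellipsoids $E_k$ are distinct points of $B_L$ with $|y_k-z|>R'$. We make all these approximations so fine that the total change of the data is less than $\eta\|A^0\|/4$. On
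\[
D_z=\bigcup_k(y_k+\rho\overline{E_k}),
\]
let $\epsilon$, $\mu$ or both equal $\gamma_1$, according to the type. Denote the plane wave data of this inclusion by $A^z$. By Lemma \ref{ellipsoids} and Theorem \ref{asymp}, for all sufficiently small $\rho$,
\[
D_z\subset B_L,\qquad V\le V_0,\qquad \dist(z,D_z)>R',\qquad \|A^z-\rho^3A^0\|\le\tfrac\eta2\rho^3\|A^0\| .
\]
The last inequality implies $\|A^z\|\ge\frac12\rho^3\|A^0\|$. Hence $\widetilde A=\rho^3A^0$ is a measurement of noise level $\eta$ for $D_z$.

Finally, cover $\overline B_{L+R}$ by finitely many balls $B(z_i,R'-R)$. Take $D_i=D_{z_i}$, with one value of $\rho$ that is small enough for all $i$. A point of $B(z_i,R'-R)$ is at distance greater than $R$ from $D_i$. A point outside $\overline B_{L+R}$ is at distance greater than $R$ from all the $D_i$.
\end{proof}

\section{Conclusions}\label{conc}

With suitable angular and polarization weights, the topological derivative for Maxwell's equations obeys a maximum principle. For inclusions of small volume, all its peaks in the search region lie near the inclusion, and well separated small inclusions give one peak each. Theorems \ref{stable} and \ref{optimal} identify $R_{\alpha_*}/\kappa$ as the infimum of the radii that can be guaranteed from plane wave data under polynomially small noise. This is half a wavelength when one material parameter varies, and strictly more when both do. The results do not say that every part of a general inclusion produces a peak, and they leave open what happens at the critical radius itself.

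\appendix

\section{Proof of Lemma \ref{profile}}\label{appA}

The function $u_\alpha$ is positive on $[0,1)$, and $u_\alpha(t)\le C(1-t^2)_+$. Hence $F>0$ on $(0,2)$, $F=0$ on $[2,\infty)$, and
\[
F(\tau)\le C\tau\int_0^\pi(2\cos\vartheta-\tau)_+\sin^{2\alpha}\vartheta\,d\vartheta\le C\tau(2-\tau)^{\alpha+3/2},\qquad 0\le\tau\le2 .
\]
The second inequality holds because the integrand vanishes unless $\vartheta\le C\sqrt{2-\tau}$. Since $(\tau^2-s^2)^{\alpha-3/2}\le s^{\alpha-3/2}(\tau-s)^{\alpha-3/2}$ and $\alpha>1/2$, we find
\[
\varpi(s)\le Cs^{\alpha+1/2}(2-s)^{2\alpha+1}\le Cs(2-s)^2 .
\]
For $s\le1$, restricting the integral that defines $\varpi$ to $1<\tau<2$ gives $\varpi(s)\ge cs^2$.

We next use three classical identities, in which the constants $c$ are positive:
\begin{align*}
\int_0^1u_\alpha(t)\cJ(rt)t^{2\alpha+1}dt&=c\,\frac{\cJ(r)}{1-r^2/R_\alpha^2},\\
\int_0^2F(\tau)\cJ(r\tau)\tau^{2\alpha+1}d\tau&=c\,\cJ(r)\int_0^1u_\alpha(t)\cJ(rt)t^{2\alpha+1}dt,\\
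\int_0^\tau j_0(rs)s^2(\tau^2-s^2)^{\alpha-3/2}ds&=c\,\tau^{2\alpha}\cJ(r\tau).
\end{align*}
They are Lommel's integral, the formula for the Hankel transform of a generalized translate, and Sonine's integral. See \cite[(3.15), (2.14)--(2.15), (2.17)]{GIT}. By the third identity and Fubini's theorem,
\[
\phi(r)=c\int_0^2F(\tau)\cJ(r\tau)\tau^{2\alpha-1}d\tau .
\]
The operator $\partial_r^2+(2\alpha+1)r^{-1}\partial_r$ multiplies $\cJ(r\tau)$ by $-\tau^2$. The first two identities now give \eqref{ode}.

The function $f$ is even and entire of type $2$, and it vanishes at every $R_{\alpha,k}$. The large argument asymptotics of $J_\alpha$ give
\[
f(r)r^{2\alpha+1}=-c\,r^{-2}\cos^2\big(r-\tfrac{(2\alpha+1)\pi}4\big)+O(r^{-3}).
\]
Lemma \ref{quad} therefore shows that $\int_0^\infty f(r)r^{2\alpha+1}dr=0$. Integrating \eqref{ode}, we obtain
\[
r^{2\alpha+2}\beta(r)=\int_0^rf(t)t^{2\alpha+1}dt=-\int_r^\infty f(t)t^{2\alpha+1}dt .
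\]
The first expression shows that $\beta>0$ on $[0,R_\alpha]$. The second shows that $\beta>0$ on $[R_\alpha,\infty)$ and that $r^{2\alpha+3}\beta(r)$ has a positive limit at infinity. Also $\phi(r)\to0$ by dominated convergence, so $\phi(r)=\int_r^\infty t\beta(t)\,dt$. Since $1/2<\alpha\le1$, both bounds in \eqref{beta} follow. \qed

\section{Proof of Lemma \ref{hole}}\label{appB}

In this appendix $\alpha=\alpha_*$, so that $2\alpha-1=(m-1)/(m+1)$. Constants may depend on $R$ and $a$. Choose $\tau>1$ with $R_\alpha/\tau>R$, and put $r_k=R_{\alpha,k}/\tau$.

We need two auxiliary functions. The first is a nonzero even entire function $h$ of type at most $\tau-1$, real on $\RR$, with $|h(r)|\le Ce^{-|r|^a}$. The second is a real even function $\Theta$ on $\RR^3$ with $|\Theta(x)|\le Ce^{-|x|^a}$, such that $\widehat\Theta$ has compact support, $0\le\widehat\Theta\le1$, and $\widehat\Theta=1$ on $\overline B_2$. Both are obtained as Fourier transforms of cutoff functions of Gevrey order in $(1,1/a)$; see \cite[Chapter 1]{Rodino}.

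\medskip\noindent\emph{Step 1: a radial cloud is equivalent to a family of shells.}
Let $\xi=\theta-\theta'$ and $s=|\xi|$. By \eqref{sphere},
\begin{equation}\label{shell}
\int_{\Sph}(\bP_\omega+m\bP_\omega^\perp)e^{ir\xi\cdot\omega}d\omega=\frac{m+1}2\Psi(sr)\,\bI-\frac{m-1}2j_2(sr)\,\mathbf Q,
\end{equation}
where $\Psi(x)=j_0(x)+(2\alpha-1)j_1(x)/x$ and $\mathbf Q=\bI-2\bP_\xi$. The last term is absent if $m=1$ or $\xi=0$. For the general type it does not contribute to the data. Indeed, the reflection $\mathbf Q$ maps $\theta$ to $\theta'$, so $\mathbf Q(\theta\times p)=-\theta'\times\mathbf Qp$ and
\[
p'\cdot\mathbf Qp+(\theta'\times p')\cdot\mathbf Q(\theta\times p)=0 .
\]
This cancellation is the linearized form of the coordinate invariance of Maxwell's equations \cite{WP}.

For an integer $n\ge0$, to be chosen later, let $\chi(r)=\int_r^\infty t^{2n+1}h(t)^2dt$. This function is even, entire of type at most $2\tau-2$, positive on $\RR$, and $O(e^{-3|r|^a/2})$. For $s\le2$, Lemma \ref{quad} applies to $\chi(r)\Psi(sr)$. By \eqref{j1},
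\[
r^{2\alpha+1}\Psi(sr)=\frac d{dr}\Big(r^{2\alpha-1}\int_0^rt^2j_0(st)\,dt\Big).
\]
Integration by parts and Fubini's theorem give
\begin{equation}\label{shellsum}
\sum_kw_k\chi(r_k)\Psi(sr_k)=\int_0^\infty t^2j_0(st)\int_t^\infty r^{2n+2\alpha}h(r)^2dr\,dt .
\end{equation}
Define the strictly decreasing function
\[
G(t)=\int_t^\infty r^{2n+2\alpha}h(r)^2dr\Big/\int_0^\infty r^{2n+2\alpha}h(r)^2dr .
\]
It satisfies $G(0)=1$ and $G(t)=O(e^{-t^a})$. The right side of \eqref{shellsum} is a positive constant times the Fourier transform of $G(|x|)$. Together with \eqref{shell}, this proves
\begin{equation}\label{equiv}
G(|x|)\,\bI\,dx\ \sim\ (\bP_x+m\bP_x^\perp)\,\pi' .
\end{equation}
Here $\pi'$ is uniform on each sphere $|x|=r_k$ and gives it a mass proportional to $w_k\chi(r_k)$. Thus $\pi'\ge0$, $\pi'(B_R)=0$ and $\int e^{|x|^a}d\pi'<\infty$.

\medskip\noindent\emph{Step 2: a bounded density can be moved out of $B_R$.}
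We claim that for every bounded real $\psi$ vanishing outside $B_R$ there is a real $\psi^\sharp$, vanishing on $B_{2R}$, such that
\begin{equation}\label{sweep}
\widehat{\psi^\sharp}=\widehat\psi\ \text{ on }\overline B_2,\qquad |\psi^\sharp(x)|\le C_2\|\psi\|_\infty e^{-|x|^a}.
\end{equation}
The constant $C_2$ does not depend on $n$.

The operator $\zeta\mapsto(\Theta*\zeta)|_{B_{2R}}$ is compact on $L^2(B_{2R})$, where functions are extended by zero. A fixed point satisfies $\int(1-\widehat\Theta)|\widehat\zeta|^2=0$. The entire function $\widehat\zeta$ then vanishes outside a ball, so $\zeta=0$. By the Fredholm alternative, the equation $\zeta-\Theta*\zeta=\psi$ in $B_{2R}$ has a real solution with $\|\zeta\|_{L^2}\le C\|\psi\|_\infty$.

Let $\psi^\sharp=1_{\{|x|\ge2R\}}\,\Theta*\zeta$. The decay of $\Theta$ gives the bound in \eqref{sweep}. On $\RR^3$ we have $\psi-\psi^\sharp=\zeta-\Theta*\zeta$, whose Fourier transform vanishes on $\overline B_2$. This proves the claim.

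\medskip\noindent\emph{Step 3: choice of parameters.}
Put $d_1=1-G(R)$ and $d_2=1-G(2R)$. Both are positive, and
\[
\frac{d_1}{d_2}=\int_0^Rr^{2n+2\alpha}h^2dr\Big/\int_0^{2R}r^{2n+2\alpha}h^2dr\longrightarrow0\qquad(n\to\infty).
\]
Fix $n$ so that $4C_2d_1\le d_2$. As $\ell\to0$, the function $G(t)e^{\ell t^a}$ tends to $G(t)$ uniformly on $[0,\infty)$. We can therefore fix $\ell\in(0,1)$ such that
\begin{equation}\label{ell}
e^{\ell R^a}-1\le d_1,\qquad
G(t)e^{\ell t^a}\le
\begin{cases}
1, & t\ge R,\\
1-d_2/2, & t\ge2R.
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 4: the hole.}
Let $\varrho(y)=e^{-\ell|y|^a}$ and $v(x)=\varrho(z+x)/\varrho(z)$. Since $|\cdot|^a$ is subadditive,
\[
e^{-\ell|x|^a}\le v(x)\le e^{\ell|x|^a}.
\]
Apply Step 2 to $\psi=(v-G(|\cdot|))1_{B_R}$. By \eqref{ell}, $\|\psi\|_\infty\le2d_1$, and so $|\psi^\sharp(x)|\le\frac12d_2e^{-|x|^a}$. Again by \eqref{ell}, $v(x)-G(|x|)$ is nonnegative for $|x|\ge R$, and is at least $\frac12d_2e^{-\ell|x|^a}$ for $|x|\ge2R$. Consequently
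\[
v^\sharp(x)=\big(v(x)-G(|x|)\big)1_{\{|x|\ge R\}}+\psi^\sharp(x)
\]
is nonnegative and vanishes on $B_R$. From \eqref{equiv} and \eqref{sweep},
\[
v\,\bI\,dx\ \sim\ v^\sharp\,\bI\,dx+(\bP_x+m\bP_x^\perp)\,\pi' .
\]
Let $\pi_z$ and $\pi_z'$ be the translates by $z$ of $\varrho(z)v^\sharp dx$ and $\varrho(z)\pi'$. They give the required equivalence.

The density of $\pi_z$ is at most $\varrho(y)+\varrho(z)e^{-|y-z|^a}$. Moreover $\varrho(z)e^{\ell|y|^a/2}\le e^{|y-z|^a/2}$. Hence
\[
\int e^{\ell|y|^a/2}d(\pi_z+\pi'_z)\le\int e^{-\ell|y|^a/2}dy+\int e^{-|x|^a/2}dx+\int e^{|x|^a/2}d\pi' ,
\]
which is finite and independent of $z$. \qed

\begin{thebibliography}{99}

\bibitem{TDelastic} H. Ammari, E. Bretin, J. Garnier, W. Jing, H. Kang, and A. Wahab, Localization, stability, and resolution of topological derivative based imaging functionals in elasticity, {\sl SIAM J. Imaging Sci.}, 6:(2013), pp. 2174--2212.

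\bibitem{AGJK} H. Ammari, J. Garnier, V. Jugnon, and H. Kang, Stability and resolution analysis for a topological derivative based imaging functional, {\sl SIAM J. Control Optim.}, 50:(2012), pp. 48--76.

\bibitem{BBC} C. Bellis, M. Bonnet, and F. Cakoni, Acoustic inverse scattering using topological derivative of far-field measurements-based $L^2$ cost functionals, {\sl Inverse Problems}, 29:(2013), 075012.

\bibitem{BH} C. F. Bohren and D. R. Huffman, {\sl Absorption and Scattering of Light by Small Particles}, Wiley, New York, 1983.

\bibitem{Bonnet} M. Bonnet, On the justification of topological derivative for wave-based qualitative imaging of finite-sized defects in bounded media, {\sl Engineering Computations}, 39:(2022), doi:10.1108/EC-08-2021-0471.

\bibitem{BC} M. Bonnet and F. Cakoni, Analysis of topological derivative as a tool for qualitative identification, {\sl Inverse Problems}, 35:(2019), 104007.

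\bibitem{CV1} Y. Capdeboscq and M. S. Vogelius, A general representation formula for boundary voltage perturbations caused by internal conductivity inhomogeneities of low volume fraction, {\sl ESAIM Math. Model. Numer. Anal.}, 37:(2003), pp. 159--173.

\bibitem{CV2} Y. Capdeboscq and M. S. Vogelius, Optimal asymptotic estimates for the volume of internal inhomogeneities in terms of multiple boundary measurements, {\sl ESAIM Math. Model. Numer. Anal.}, 37:(2003), pp. 227--240.

\bibitem{CM} S. Chen and A. Moitra, Algorithmic foundations for the diffraction limit, arXiv:2004.07659, 2020.

\bibitem{EKS} H. A. Eschenauer, V. V. Kobelev, and A. Schumacher, Bubble method for topology and shape optimization of structures, {\sl Struct. Optim.}, 8:(1994), pp. 42--51.

\bibitem{FO} C. Frappier and P. Olivier, A quadrature formula involving zeros of Bessel functions, {\sl Math. Comp.}, 60:(1993), pp. 303--316.

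\bibitem{Gorbachev} D. V. Gorbachev, Extremum problems for entire functions of exponential spherical type, {\sl Math. Notes}, 68:(2000), pp. 159--166.

\bibitem{GIT} D. V. Gorbachev, V. I. Ivanov, and S. Yu. Tikhonov, Uncertainty principles for eventually constant sign bandlimited functions, {\sl SIAM J. Math. Anal.}, 52:(2020), pp. 4751--4782. Numbering follows arXiv:1904.11328.

\bibitem{Griesmaier} R. Griesmaier, A general perturbation formula for electromagnetic fields in presence of low volume scatterers, {\sl ESAIM Math. Model. Numer. Anal.}, 45:(2011), pp. 1193--1218.

\bibitem{GR} G. R. Grozev and Q. I. Rahman, A quadrature formula with zeros of Bessel functions as nodes, {\sl Math. Comp.}, 64:(1995), pp. 715--725.

\bibitem{GP} B. B. Guzina and F. Pourahmadian, Why the high-frequency inverse scattering by topological sensitivity may work, {\sl Proc. R. Soc. A}, 471:(2015), 20150187.

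\bibitem{Logan} B. F. Logan, Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions, {\sl SIAM J. Math. Anal.}, 14:(1983), pp. 253--257.

\bibitem{Moitra} A. Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, {\sl Proc. 47th ACM Symposium on Theory of Computing}, 2015, pp. 821--830.

\bibitem{Monk} P. Monk, {\sl Finite Element Methods for Maxwell's Equations}, Oxford University Press, 2003.

\bibitem{NIST} F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, editors, {\sl NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{Rodino} L. Rodino, {\sl Linear Partial Differential Operators in Gevrey Spaces}, World Scientific, Singapore, 1993.

\bibitem{SZ} J. Soko{\l}owski and A. {\.Z}ochowski, On the topological derivative in shape optimization, {\sl SIAM J. Control Optim.}, 37:(1999), pp. 1251--1272.

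\bibitem{Wahab} A. Wahab, Stability and resolution analysis of topological derivative based localization of small electromagnetic inclusions, arXiv:1412.6667, 2014.

\bibitem{WAAZ} A. Wahab, T. Abbas, N. Ahmed, and Q. M. Z. Zia, Detection of electromagnetic inclusions using topological sensitivity, {\sl J. Comput. Math.}, 35:(2017), pp. 642--671.

\bibitem{WP} A. J. Ward and J. B. Pendry, Refraction and geometry in Maxwell's equations, {\sl J. Modern Optics}, 43:(1996), pp. 773--793.

\bibitem{Yudin} V. A. Yudin, Multidimensional Jackson theorem in $L_2$, {\sl Math. Notes}, 29:(1981), pp. 158--162.

\end{thebibliography}

\end{document}
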